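\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\EX}{\mathbb{E}_{\mathcal X}}
\newcommand{\VX}{\mathbb{V}\mathrm{ar}_{\mathcal X}}
\newcommand{\CX}{\mathbb{C}\mathrm{ov}_{\mathcal X}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bv}{\bm{v}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short derivation of the asymptotic variance of\\ circular trend surface estimators}
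\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A circular trend, such as a field of wave directions, can be estimated by smoothing the sines and cosines of the observed angles. Meil\'an-Vila, Crujeiras and Francisco-Fern\'andez obtained the asymptotic conditional variance of the resulting Nadaraya--Watson and local linear estimators under spatial correlation. In this note, their formula is given a short and self-contained proof, under the same assumptions. The estimator is written as the argument of a complex average, and this average is divided by its conditional mean. A single double sum then has to be evaluated, the same one for both estimators. As in the original derivation, the formula is the variance of the first-order term. It is also valid for the exact conditional variance when a cubic remainder is negligible, which is verified for independent errors and for short-range wrapped and projected Gaussian errors. A counterexample shows that this last condition cannot be omitted.
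\end{abstract}
\noindent\textit{Keywords:} Circular data, Delta method, Local polynomial regression, Spatial correlation

\section{Introduction}\label{sec:intro}

Wave and wind directions are angles recorded at spatial locations, and nearby records are usually dependent. Parametric models for such data include the wrapped Gaussian process of \citet{jona} and the projected Gaussian process of \citet{wang}. From a nonparametric perspective, \citet{dimarzio} estimated a circular regression function of one real covariate by smoothing the sine and the cosine of the response, and \citet{test} treated several covariates with independent errors. \citet{source} allowed for spatially correlated errors. Their main result (Theorem~1 in that paper) gives the asymptotic conditional variance of the Nadaraya--Watson (NW) and local linear (LL) type estimators. It is the circular counterpart of results of \citet{opsomer} and \citet{liu} for real responses.

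The original proof works in Cartesian coordinates. It requires the variances of the sine and cosine smoothers, for which it refers to the arguments of \citet{liu}, and their covariance, which is computed separately for the two estimators from six kernel sums and a block matrix inversion. These pieces are inserted in a Taylor expansion of the arctangent, and most terms are then cancelled by means of six trigonometric moment identities. The same scheme was recently used by \citet{mixed} for mixed covariates and independent errors. \citet{chouaf} proved a central limit theorem in a related setting, but for a different estimator (the local Fr\'echet mean) and for mixing fields on a lattice. We are not aware of another proof of the theorem of \citet{source}.

The proof given here avoids computing the terms that cancel. If $Z$ is the local average of the points $e^{\ii\Theta_i}$ and $z$ is its conditional mean, the estimator is $\arg Z$ and its first-order fluctuation is $\Im(Z/z)$. Division by $z$ rotates the trend away and leaves, to leading order, a kernel average of the sines of the errors. Its weights are asymptotically the same for the NW and LL estimators. Hence only one variance is needed, and it is obtained from Chebyshev's inequality, with no result on kernel smoothing being quoted. The ingredients are classical: rotating to the mean direction is the usual way of studying a sample mean direction \citep{mardia}, the approximation of the weights is the equivalent kernel idea \citep[see][]{ruppert}, and the variance of the double sum is bounded as for a $U$-statistic \citep{hoeffding48}.

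The meaning of the theorem requires some care. In the original proof, the cubic terms of the Taylor expansion are discarded, so the asymptotic variance obtained there is that of the first-order term. In this sense, the theorem is proved below in full generality. Passing to the exact variance is a separate matter in any use of the delta method \citep{oehlert}. We show that, read literally as an expansion of the exact conditional variance, the theorem is false under its stated assumptions, and that it becomes true when the cubic terms are negligible.

The model and the estimators are recalled in Section~\ref{sec:model}. The theorem is stated in Section~\ref{sec:asy}, and the cubic remainder is examined in Section~\ref{sec:rem}. Section~\ref{sec:con} gives some final comments. Proofs are collected in the Appendix.

\section{Regression model and estimators}\label{sec:model}

This section describes the setting of \citet{source}, with the estimators written in complex form. Throughout, $\ii$ is the imaginary unit, and $|\bH|$, $\lambda_{\min}(\bH)$ and $\lambda_{\max}(\bH)$ are the determinant and the extreme eigenvalues of a matrix $\bH$. The subscript $\mathcal X$ indicates conditioning on $\bX_1,\dots,\bX_n$. The letter $C$ stands for nonrandom constants that do not depend on $n$.

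\subsection{A circular model with correlated errors}

The locations $\bX_1,\dots,\bX_n$ are independent, with density $f$ on $D\subseteq\mathbb R^d$, and the responses are
\begin{equation}\label{model}
\Theta_i=[m(\bX_i)+\varepsilon_i]\ (\mathrm{mod}\ 2\pi),\qquad i=1,\dots,n.
\end{equation}
The errors have zero mean direction, so that $\EX\sin\varepsilon_i=0$ and $\EX\cos\varepsilon_i=\ell(\bX_i)\ge0$. Their covariances are
\begin{equation}\label{cov}
\begin{aligned}
\CX(\sin\varepsilon_i,\sin\varepsilon_j)&=\sigma_1^2\,\rho_{1,n}(\bX_i-\bX_j),\\
\CX(\cos\varepsilon_i,\cos\varepsilon_j)&=\sigma_2^2\,\rho_{2,n}(\bX_i-\bX_j),\\
\CX(\sin\varepsilon_i,\cos\varepsilon_j)&=\sigma_{12}\,\rho_{3,n}(\bX_i-\bX_j),
\end{aligned}
\end{equation}
where each $\rho_{k,n}$ is continuous and even, with $|\rho_{k,n}|\le\rho_{k,n}(\bm 0)=1$. These moments are taken given the whole design, which is how they enter the original proof.

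Let $m_1$ and $m_2$ be the regression functions of $\sin\Theta$ and $\cos\Theta$, and let $s_1^2$ and $s_2^2$ be the corresponding conditional variances. Then $m_2+\ii m_1=\ell e^{\ii m}$. The trend is estimated at a fixed point $\bx$ with $\ell(\bx)>0$, as is necessary for the mean direction $m(\bx)$ to be defined.

\subsection{Local polynomial estimators in complex form}

For a kernel $K$ and a bandwidth matrix $\bH$, put
\[
N=n|\bH|,\qquad \bu_i=\bH^{-1}(\bX_i-\bx),\qquad K_i=K(\bu_i).
\]
Let $\bv_i=1$ if $p=0$ (NW) and $\bv_i=(1,\bu_i^\top)^\top$ if $p=1$ (LL). Since rescaling the regressors does not change a fitted intercept, the local polynomial smoother of degree $p$ has weights
\begin{equation}\label{weights}
w_i=\frac{K_i}{N}\,\bm e_1^\top\bm M^{-1}\bv_i,\qquad
\bm M=\frac1N\sum_{i=1}^nK_i\bv_i\bv_i^\top,
\end{equation}
where $\bm e_1$ is the first coordinate vector. These weights add up to one. The smoothed cosine and sine are the real and imaginary parts of one complex number, and the estimator is its argument:
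\[
\hat m_{\bH}(\bx;p)=\arg Z,\qquad Z=\sum_{i=1}^nw_ie^{\ii\Theta_i}.
\]
The variance of an angle refers to a real representative. Here $\arg$ takes its values in any fixed half-open interval of length $2\pi$ having $m(\bx)$ in its interior, and $\arg0$ is any point of that interval.

Finally, set
\[
z=\EX Z,\qquad \Delta=Z/z-1,\qquad L=\Im\Delta,
\]
and define $R$ by
\begin{equation}\label{dec}
\hat m_{\bH}(\bx;p)=\arg z+L+R.
\end{equation}
This is the Taylor expansion of $\arg$ at $z$. The first term depends only on the design, $L$ is the first-order term, with $\EX L=0$, and $R$ is the remainder. It is shown in the Appendix that, with probability tending to one, $\bm M$ is invertible and $z\ne0$. The remaining designs do not affect statements in probability.

\section{Theoretical results}\label{sec:theory}

The variance formula is given in Section~\ref{sec:asy}. The two propositions in Section~\ref{sec:rem} describe its scope and are not used in its proof.

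\subsection{Asymptotic variance}\label{sec:asy}

The assumptions are those of \citet{source}.
\begin{enumerate}[{(A}1)]
\item At $\bx$, the density $f$ is positive and continuously differentiable, $s_1^2$ and $s_2^2$ are positive and continuous, and $m_1$ and $m_2$ have continuous second derivatives.
\item $K$ is a spherically symmetric density of class $C^2$ vanishing outside the unit ball. We write $\int\bu\bu^\top K(\bu)\dd\bu=\mu_2\bm I_d$, with $\mu_2>0$, and $\nu_0=\int K^2(\bu)\dd\bu$.
\item $K$ satisfies a Lipschitz condition.
\item $\bH$ is symmetric and positive definite, $\bH\to0$, $n|\bH|\lambda_{\min}^d(\bH)\to\infty$, and $\lambda_{\max}(\bH)/\lambda_{\min}(\bH)=O(1)$.
\item For $k=1,2,3$, $n\int|\rho_{k,n}|=O(1)$ and $n\int\rho_{k,n}\to\rho_{\mathrm c_k}$. In addition, $n\int_{\|\bt\|\ge\tau_n}|\rho_{k,n}(\bt)|\dd\bt\to0$ whenever $n^{1/2}\tau_n\to\infty$.
\end{enumerate}

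Two consequences will be used. By (A1), $\ell=|m_2+\ii m_1|$ and $e^{\ii m}$ are continuous at $\bx$. By (A4), all eigenvalues of $\bH$ are eventually at most one, so that $n|\bH|\lambda_{\min}^d(\bH)\le\min\{N,n\lambda_{\min}^2(\bH)\}$. Therefore,
\begin{equation}\label{rates}
N\to\infty\qquad\text{and}\qquad n\lambda_{\min}^2(\bH)\to\infty.
\end{equation}

\begin{theorem}\label{main}
Assume model \eqref{model} and conditions \textup{(A1)--(A5)} at an interior point $\bx$ of the support of $f$. For $p=0,1$, the asymptotic conditional variance of $\hat m_{\bH}(\bx;p)$ is
\[
V_n=\frac{\nu_0\sigma_1^2[1+f(\bx)\rho_{\mathrm c_1}]}{n|\bH|\ell^2(\bx)f(\bx)}.
\]
More precisely, the terms in \eqref{dec} satisfy
\begin{equation}\label{linear}
\VX L=V_n+\oP(N^{-1}),\qquad \EX|R|=\OP(N^{-1}),
\end{equation}
and, with probability tending to one,
\begin{equation}\label{cubic}
\bigl|\VX[\hat m_{\bH}(\bx;p)]-\VX L\bigr|\le C\,\EX|\Delta|^3.
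\end{equation}
In particular, whenever $\EX|\Delta|^3=\oP(N^{-1})$,
\begin{equation}\label{exact}
\Var[\hat m_{\bH}(\bx;p)\mid\bX_1,\dots,\bX_n]=V_n+\oP\Bigl(\frac1{n|\bH|}\Bigr).
\end{equation}
\end{theorem}

\begin{rem}
By \eqref{linear}, $R$ is always negligible in probability on the scale $N^{-1/2}$ of the first-order term. \citet{source} display \eqref{exact} without a condition on $\Delta$, having dropped the cubes of the errors of the sine and cosine smoothers. If the conditional third absolute moments of those errors are $\oP(N^{-1})$, then so is $\EX|\Delta|^3$, because $\EX|Z-z|^3\le8\,\EX|Z-c|^3$ for every constant $c$. Thus the condition asks for no more than that step does.
\end{rem}

\subsection{The cubic remainder}\label{sec:rem}

The condition for \eqref{exact} holds for arbitrary pointwise transformations of short-range Gaussian fields.

\begin{proposition}\label{gauss}
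In the setting of Theorem~\ref{main}, suppose that, given the design, $\varepsilon_i=g_i(\bm Y_i)$, where the $g_i$ are measurable and the $\bm Y_i$ are centered, jointly Gaussian vectors with cross-covariance matrices $r_n(\bX_i-\bX_j)\bm T$. Here $\bm T$ is a covariance matrix and $r_n$ is a correlation function with $n\int|r_n|=O(1)$. Then $\EX|\Delta|^3=\OP(N^{-3/2})$, and \eqref{exact} holds.
\end{proposition}

Wrapped and projected Gaussian errors are transformations of this form. For a centered wrapped process with fixed variance $\sigma^2>0$, one has $\rho_{1,n}=\sinh(\sigma^2r_n)/\sinh(\sigma^2)$, so $|r_n|\le C|\rho_{1,n}|$ and the condition on $r_n$ already follows from (A5). Independent errors are covered by letting the $g_i$ be quantile transformations and all correlation functions be the indicator of $\{\bm0\}$, since the proofs never use the continuity of these functions.

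For general errors, however, covariances alone do not suffice.

\begin{proposition}\label{counter}
There is a model with $d=1$ and a strictly stationary error field independent of the design, satisfying \eqref{cov} and \textup{(A1)--(A5)}, such that, for $p=0,1$ and with probability tending to one,
\[
\VX[\hat m_{\bH}(\bx;p)]\le V_n-\frac1{25N}.
\]
Consequently, \eqref{exact} does not follow from \textup{(A1)--(A5)} alone.
\end{proposition}

\section{Conclusions and limitations}\label{sec:con}

The variance formula of \citet{source} has been derived from one normalization and one double sum, simultaneously for the NW and LL estimators. The argument also explains why only the sine process appears in the formula: to first order, the cosine of the error changes the length of $Z$ and not its direction. Accordingly, the proof uses nothing about $\rho_{2,n}$ and $\rho_{3,n}$ in (A5) except the bound on their absolute integrals. It does not use any derivative of $f$, $m_1$, $m_2$ or $K$, nor the bound on the ratio of the eigenvalues of $\bH$.

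The expansion of the exact variance is limited by the condition on the cubic remainder. By Proposition~\ref{counter}, this limitation belongs to the statement and not to the method. For dependence structures outside Proposition~\ref{gauss}, the condition has to be checked separately. Bias and bandwidth selection have not been considered.

\begin{thebibliography}{99}

\bibitem[Benjamini et~al.(2012)]{bgp}
Benjamini I, Gurel-Gurevich O, Peled R (2012) On $K$-wise independent distributions and Boolean functions. arXiv:1201.3261

\bibitem[Chen et~al.(2015)]{cdp}
Chen WK, Dafnis N, Paouris G (2015) Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. Adv Math 280:643--689. arXiv:1306.2410

\bibitem[Chouaf and Liu(2026)]{chouaf}
Chouaf A, Liu H (2026) Local Fr\'echet regression for manifold-valued random fields under spatial dependence. arXiv:2612.01607

\bibitem[Di~Marzio et~al.(2013)]{dimarzio}
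Di~Marzio M, Panzera A, Taylor CC (2013) Non-parametric regression for circular responses. Scand J Stat 40(2):238--255

\bibitem[Francisco-Fern\'andez and Meil\'an-Vila(2026)]{mixed}
Francisco-Fern\'andez M, Meil\'an-Vila A (2026) Analyzing directional errors in spatial orientation using nonparametric circular regression with mixed covariates. arXiv:2604.21498

\bibitem[Hoeffding(1948)]{hoeffding48}
Hoeffding W (1948) A class of statistics with asymptotically normal distribution. Ann Math Stat 19:293--325

\bibitem[Hoeffding(1963)]{hoeffding63}
Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13--30

\bibitem[Jona-Lasinio et~al.(2012)]{jona}
Jona-Lasinio G, Gelfand A, Jona-Lasinio M (2012) Spatial analysis of wave direction data using wrapped Gaussian processes. Ann Appl Stat 6(4):1478--1498

\bibitem[Liu(2001)]{liu}
Liu XH (2001) Kernel smoothing for spatially correlated data. PhD thesis, Iowa State University

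\bibitem[Mardia and Jupp(2000)]{mardia}
Mardia KV, Jupp PE (2000) Directional statistics. Wiley, Chichester

\bibitem[Meil\'an-Vila et~al.(2021a)]{source}
Meil\'an-Vila A, Crujeiras RM, Francisco-Fern\'andez M (2021a) Nonparametric estimation of circular trend surfaces with application to wave directions. Stoch Env Res Risk A 35(4):923--939. arXiv:2401.17754

\bibitem[Meil\'an-Vila et~al.(2021b)]{test}
Meil\'an-Vila A, Francisco-Fern\'andez M, Crujeiras RM, Panzera A (2021b) Nonparametric multiple regression estimation for circular response. TEST 30:650--672. arXiv:2001.10317

\bibitem[Oehlert(1992)]{oehlert}
Oehlert GW (1992) A note on the delta method. Am Stat 46:27--29

\bibitem[Opsomer et~al.(2001)]{opsomer}
Opsomer J, Wang Y, Yang Y (2001) Nonparametric regression with correlated errors. Stat Sci 16:134--153

\bibitem[Ruppert and Wand(1994)]{ruppert}
Ruppert D, Wand MP (1994) Multivariate locally weighted least squares regression. Ann Stat 22:1346--1370

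\bibitem[Wang and Gelfand(2014)]{wang}
Wang F, Gelfand AE (2014) Modeling space and space-time directional data using projected Gaussian processes. J Am Stat Assoc 109(508):1565--1580

\end{thebibliography}

\section*{Appendix A. Proof of Theorem \ref{main}}

\begin{proof}
Take $n$ so large that $f\le C$ on the window $\{\bx+\bH\bu:\|\bu\|\le1\}$. Then $K_1\le C$ and $\E K_1\le C|\bH|$.

\medskip\noindent\emph{Step 1. The double sum.}
For a function $\rho$ with $\rho(\bm0)=1$ and $n\int|\rho|=O(1)$, let
\[
Q(\rho)=\sum_{i,j}a_{ij},\qquad a_{ij}=K_iK_j\,\rho(\bX_i-\bX_j).
\]
Integrating over $\bX_2$ gives $\E(|a_{12}|\mid\bX_1)\le CK_1/n$. Hence $\E Q(|\rho|)\le Cn\E K_1\le CN$, and
\begin{equation}\label{Qabs}
Q(|\rho|)=\OP(N).
\end{equation}
Now take $\rho=\rho_{1,n}$. The same bound gives $\E a_{12}^2\le C|\bH|/n$ and, conditioning on $\bX_1$, $\E|a_{12}a_{13}|\le C|\bH|/n^2$. Terms with no common index are independent, so
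\[
\Var\sum_ia_{ii}+\Var\sum_{i\ne j}a_{ij}\le n\E K_1^4+2n^2\E a_{12}^2+4n^3\E|a_{12}a_{13}|\le CN.
\]
Thus $\Var[Q(\rho)/N]\to0$. By a change of variables,
\[
\frac{\E Q(\rho)}N=\int K^2(\bu)f(\bx+\bH\bu)\dd\bu+(n-1)\int\rho(\bt)G_n(\bt)\dd\bt,
\]
where
\[
G_n(\bt)=\int K(\bu)K(\bu+\bH^{-1}\bt)f(\bx+\bH\bu)f(\bx+\bH\bu+\bt)\dd\bu\le C.
\]
By \eqref{rates}, there is a sequence $\tau_n=o[\lambda_{\min}(\bH)]$ with $n^{1/2}\tau_n\to\infty$. Since $K$ is uniformly continuous and $f$ is continuous at $\bx$, $G_n\to\nu_0f^2(\bx)$ uniformly on $\|\bt\|<\tau_n$. Splitting the integral at $\|\bt\|=\tau_n$, (A5) yields $n\int|\rho|\,|G_n-\nu_0f^2(\bx)|\to0$. Chebyshev's inequality then gives
\begin{equation}\label{Qlim}
Q(\rho_{1,n})/N=\nu_0f(\bx)[1+f(\bx)\rho_{\mathrm c_1}]+\oP(1).
\end{equation}

\medskip\noindent\emph{Step 2. The first-order term.}
The entries of $\bm M$ have variance $O(N^{-1})$, and $\E\bm M$ tends to $f(\bx)$ if $p=0$ and to $f(\bx)\operatorname{diag}(1,\mu_2\bm I_d)$ if $p=1$. As $\|\bv_i\|\le\sqrt2$ whenever $K_i\neq0$, \eqref{weights} shows that in both cases
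\[
w_i=\frac{K_i}{Nf(\bx)}[1+\oP(1)],\qquad\text{uniformly in }i.
\]
In particular, $\sum_i|w_i|=\OP(1)$. Since $\sum_iw_i=1$, continuity at $\bx$ gives
\[
z=\sum_iw_i\ell(\bX_i)e^{\ii m(\bX_i)}=\ell(\bx)e^{\ii m(\bx)}+\oP(1).
\]
The trend therefore cancels on dividing by $z$. With $\eta_i=e^{\ii\varepsilon_i}-\ell(\bX_i)$,
\begin{equation}\label{Delta}
\Delta=\sum_ic_i\eta_i,\qquad c_i=\frac{w_ie^{\ii m(\bX_i)}}z=\frac{K_i(1+\delta_i)}{Nf(\bx)\ell(\bx)},
\end{equation}
where the complex numbers $\delta_i$ depend only on the design and $\max_i|\delta_i|=\oP(1)$. Now
\[
\Im[(1+\delta_i)\eta_i]=(1+\Re\delta_i)\sin\varepsilon_i+(\Im\delta_i)[\cos\varepsilon_i-\ell(\bX_i)],
\]
so \eqref{cov}, \eqref{Qabs} and \eqref{Qlim} give
\[
\VX L=\frac{\sigma_1^2Q(\rho_{1,n})+\oP(1)\sum_{k=1}^3Q(|\rho_{k,n}|)}{N^2f^2(\bx)\ell^2(\bx)}=V_n+\oP(N^{-1}).
\]
By \eqref{cov} and \eqref{Delta}, we also have $\EX|\Delta|^2\le\OP(N^{-2})\sum_kQ(|\rho_{k,n}|)=\OP(N^{-1})$.

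\medskip\noindent\emph{Step 3. The remainder.}
Fix $\kappa\in(0,1/2]$ such that $[m(\bx)-3\kappa,m(\bx)+3\kappa]$ lies in the range of $\arg$. With probability tending to one, the design is such that $|\arg z-m(\bx)|\le\kappa$. For such a design, if $|\Delta|\le\kappa$, then $|\log(1+\Delta)-\Delta|\le|\Delta|^2$ and $|\log(1+\Delta)|\le2\kappa$. Hence $\arg Z=\arg z+\Im\log(1+\Delta)$ and $|R|\le|\Delta|^2$. If $|\Delta|>\kappa$, then $|R|\le2\pi+|\Delta|$. In either case,
\[
|R|\le C\min\{|\Delta|,|\Delta|^2\}.
\]
This gives $\EX|R|=\OP(N^{-1})$, completing \eqref{linear}. As $\EX L=0$ and $|L|\le|\Delta|$, it also gives
\[
|\VX(L+R)-\VX L|\le2\,\EX|LR|+\EX R^2\le C\,\EX|\Delta|^3,
\]
which is \eqref{cubic}.
\end{proof}

\section*{Appendix B. Proofs of Propositions \ref{gauss} and \ref{counter}}

\begin{proof}[Proof of Proposition \ref{gauss}]
Two known inequalities are used. The first is Theorem 1(i) of \citet{cdp}: if centered, jointly Gaussian vectors $\bm Y_i$ have a block covariance matrix $(\bm T_{ij})\le\operatorname{diag}(q_i\bm T_{ii})$ in the positive semidefinite order, with $q_i\ge1$, then
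\[
\E\prod_iF_i(\bm Y_i)\le\prod_i\bigl[\E F_i(\bm Y_i)^{q_i}\bigr]^{1/q_i}
\]
for all nonnegative measurable $F_i$. The second is the lemma of \citet{hoeffding63}: a centered variable $\xi$ with values in an interval of length $2b$ satisfies $\E e^{s\xi}\le e^{s^2b^2/2}$ for all real $s$.

Condition on the design and keep only the indices with $b_i=|c_i|>0$ in \eqref{Delta}. Put $r_{ij}=r_n(\bX_i-\bX_j)$ and $q_i=\sum_j|r_{ij}|b_j/b_i\ge1$. From $2|y_iy_j|\le y_i^2b_j/b_i+y_j^2b_i/b_j$ it follows that $(r_{ij})\le\operatorname{diag}(q_i)$, and this order is preserved by the Kronecker product with $\bm T$. Each $\Re(c_i\eta_i)$ is centered and takes values in an interval of length $2b_i$. Thus, for all real $s$,
\[
\EX e^{s\Re\Delta}\le\prod_i\bigl[\EX e^{sq_i\Re(c_i\eta_i)}\bigr]^{1/q_i}\le e^{s^2\gamma/2},
\qquad\gamma=\sum_{i,j}b_ib_j|r_{ij}|.
\]
The same holds for $\Im\Delta$, and these sub-Gaussian bounds imply $\EX|\Delta|^3\le C\gamma^{3/2}$. Finally, $\gamma\le\OP(N^{-2})\,Q(|r_n|)=\OP(N^{-1})$ by \eqref{Delta} and \eqref{Qabs}.
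\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
The example is built from a standard family of pairwise independent signs that all agree with a relatively large probability \citep[for this phenomenon, see][Section 4.8]{bgp}.

Let the design be uniform on $[-1/2,1/2]$, and take $\bx=0$, $m\equiv3\pi/4$, $\bH=h=n^{-1/5}$, any kernel satisfying (A2) and (A3), and $\arg$ with values in $[0,2\pi)$. Then $N=nh$. Put $B=2\lceil2N\rceil$ and split $\mathbb Z$ into the blocks $\{jB,\dots,jB+B-1\}$. Define signs $S_k$, $k\in\mathbb Z$, independently from block to block. With probability $1/B$, all signs in a block equal a single fair sign. Otherwise, they are a uniformly random arrangement of $B/2$ plus and $B/2$ minus signs. The sequence has the same law as its negative, and for $k\ne l$ in the same block,
\[
\E S_kS_l=\frac1B-\Bigl(1-\frac1B\Bigr)\frac1{B-1}=0.
\]
Let $U$ be uniform on $[0,B)$, with $U$, the signs and the design independent. Consider the strictly stationary field $\varepsilon(t)=(\pi/4)S_{\lfloor nt+U\rfloor}$ and set $\varepsilon_i=\varepsilon(X_i)$.

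Here $\ell^2=\sigma_1^2=1/2$, $\sigma_2^2=\sigma_{12}=0$ and $s_1^2=s_2^2=1/4$. The correlation of the sines at two points is the probability that they receive the same index, so $\rho_{1,n}(t)=\max\{1-n|t|,0\}$. We may take $\rho_{2,n}=\rho_{3,n}=\rho_{1,n}$. Then \eqref{cov} and (A1)--(A5) hold, with $\rho_{\mathrm c_1}=1$.

In this model $Z=z(1+\ii L)$, with $\arg z=m$ and $L=\sum_iw_iS_{\lfloor nX_i+U\rfloor}$. Therefore $\hat m_{\bH}(\bx;p)=m+\arctan L$, and $L$ is conditionally symmetric. The interval $[U-N,U+N]$ lies in $[0,B)$ with probability $1-2N/B\ge1/2$. Independently, the block $\{0,\dots,B-1\}$ has constant signs with probability $1/B$. When both events occur, all observations in the window have the same error, and $|L|=1$. Since $|\arctan y|\le|y|$ and $\arctan1=\pi/4$,
\[
\VX[\hat m_{\bH}(\bx;p)]=\EX(\arctan L)^2\le\EX L^2-\frac{1-\pi^2/16}{2B}.
\]
By \eqref{linear}, $\EX L^2=V_n+\oP(N^{-1})$. The result follows because $B/N\to4$ and $(1-\pi^2/16)/8>1/25$.
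\end{proof}

\end{document}
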